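# Cluster and link-tracing sampling with many small sites: a model with a critical site size for estimating a hidden population

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the design of Félix-Medina and Thompson (2004), the people found at a random sample of sites name other members of a hidden population. Félix-Medina (2015) proved, for a general regular model of the links, that the maximum likelihood estimators of the population size are consistent and asymptotically normal when the number of sites is fixed and their sizes grow. He left open the case of many sites of bounded size. We show that no estimator extends his theorem to that case.

In our example the sampled sites are of two equally numerous, unrecorded types. The numbers of nominations that a person receives from the two types are independent and have a common unknown distribution, one for the people covered by the frame and one for the rest. Suppose that the true distributions are negative binomial with scale at most $\sqrt2/3$. Then the regularity conditions hold for each fixed even number $n\ge4$ of sites, but as $n\to\infty$ there is an explicit critical mean site size. Below it, no estimator is consistent throughout a nonparametric neighborhood of the truth. Above it, an explicit estimator is asymptotically normal at the square-root rate. For more general distributions we give separate sufficient conditions for the two regimes. We also find the exact worst-case threshold in this model for estimating the number of uncovered people within a constant factor.

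## 1 Introduction

Populations such as drug users or homeless people rarely have a list from which to sample, but their members often know one another. Link-tracing designs use these ties to reach people whom a sampling frame misses.

Félix-Medina and Thompson (2004) combined link-tracing with a cluster sample of sites and estimated the population size under homogeneous link-probabilities. Félix-Medina and Monjardin (2006) gave Bayesian-assisted estimators. Félix-Medina et al. (2015) allowed heterogeneity through a Rasch model with a parameter for each sampled site.

Later Félix-Medina (2015), adapting Sanathanan (1972), obtained consistency and asymptotic normality for any smooth, strongly identifiable link model with nonsingular information. The number of sites is fixed in that theory. The paper closes with two questions: how large must the sites be, and what happens if their number grows while their sizes do not?

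In this work we answer both questions for one model, and this gives a negative answer to the second for general models. The link-probabilities are of order $1/n$, so a site names a bounded number of people on average. Were the site types recorded, the problem would be ordinary two-list capture-recapture. They are not, and small sites can leave too little trace of them. For the negative binomial distributions described above, consistent estimation over a neighborhood is impossible below an explicit mean site size, and square-root estimation is possible above it (Theorems 1–3). A second threshold determines whether the number of uncovered people can be guaranteed within any constant factor (Theorem 4).

Link (2003) showed that heterogeneity can make a population size unidentifiable, and Mao and Lindsay (2007) ruled out useful upper confidence limits for general Poisson mixtures. Those obstructions concern the distribution of capture counts. Our model is identifiable and regular for each $n$, and its asymptotic variance for the uncovered part does not depend on $n$. Independent heterogeneity across two lists is a classical condition for the Petersen estimator; see Chao et al. (2008).

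Our methods come from community detection, and the critical size is a threshold of the kind found by Kesten and Stigum (1966). Mossel, Neeman and Sly (2015) used a second moment bound and cycle counts to decide when the parameters of a sparse two-block graph can be estimated consistently. We follow that plan. Mossel, Sly and Sohn (2024) treat uniform hypergraphs, and Fernandez, Stephan and Zhu (2026) recover communities above the corresponding threshold when hyperedge sizes vary. Centered cycles and long self-avoiding walks appear in Banerjee (2018) and Hopkins and Steurer (2017). In this language, our target includes the number of empty, and hence unobserved, hyperedges, which those works do not consider.

Section 2 recalls the design. Section 3 presents the model and the estimators. Section 4 contains the main results, Section 5 removes a tuning choice, and Section 6 discusses their scope.

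## 2 Link-tracing sampling design

A population of $\tau=\tau_1+\tau_2$ people consists of a covered part $U_1$ and an uncovered part $U_2$. Each covered person belongs to one of $N$ sites. We draw $n<N$ sites by simple random sampling and label them $1,\dots,n$. Their $M$ members form the initial sample $S_0$.

A person is linked to a sampled site if one of its members names that person. Let $B_j$ be the set of sampled sites, other than the person's own, linked to person $j$, and let $K_j=|B_j|$. Person $j$ is observed if $j\in S_0$ or $K_j>0$. In that case we record $B_j$ and whether $j$ belongs to a particular sampled site, to $U_1-S_0$, or to $U_2$.

## 3 Probability model and estimators

### 3.1 Probability model

We keep the multinomial model for the site sizes, so covered people are assigned to the $N$ sites independently and uniformly.

Let $n$ be even. The sampled sites have unknown types $\mathbf s=(s_1,\dots,s_n)\in\{-1,1\}^n$, with $\sum s_u=0$. A person in $U_k$ receives $D^+$ nominations from positive sites and $D^-$ from negative sites, where $D^+$ and $D^-$ are independent with distribution $F_k$. Each nomination comes from a uniformly chosen site of its type. These choices, the home sites and different people are all independent. We write $D=D^++D^-$ and assume that $F_k$ belongs to
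$$\mathcal F=\Big\{F:\ 0<F(0)<1,\ \|F\|<\infty\Big\},\qquad \|F\|=\sum_{r\ge0}2^r|F(r)|.$$

For instance, give person $j$ two independent, identically distributed effects $V_{j,1},V_{j,-1}\ge0$. Let the links be conditionally independent with probabilities
$$p_{uj}=1-\exp(-2V_{j,s_u}/n).$$
This is a Rasch-type model with a complementary log-log link, and $F_k$ is then mixed Poisson. Gamma effects with shape $\beta$ and scale $b$ give the negative binomial distribution $\mathrm{NB}(\beta,b)$, whose generating function is $[1+b(1-z)]^{-\beta}$. Constant effects give a Poisson distribution and homogeneous links.

### 3.2 Maximum likelihood estimators with a fixed number of sites

Let $h_k$ be the distribution of the number of distinct sites of one type that nominate a person in $U_k$. Put $g_k(r)=h_k(r)/\binom{n/2}{r}$. A pattern $\mathbf x$ with $x_+$ positive and $x_-$ negative sites has probability
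$$\pi^{(k)}_{\mathbf x}=g_k(x_+)g_k(x_-).$$
The probabilities for people in $S_0$ are marginals of $\pi^{(1)}$.

The parameter $\boldsymbol\theta_k$ consists of $h_k$ and the unordered partition of the sites. Its space can be taken to be a union of separated open simplices in $\mathbb R^{n/2}$, one for each balanced partition.

Conditions (1)–(4) of Félix-Medina (2015) require an interior true value and positive, continuously differentiable cell probabilities. Condition (6) concerns the truncated distribution $\tilde\pi_{\mathbf x}=\pi_{\mathbf x}/(1-\pi_{\mathbf 0})$, $\mathbf x\ne\mathbf 0$. It requires the Kullback–Leibler divergence from the truth to be bounded away from zero outside each neighborhood of the true $\boldsymbol\theta_2$. Condition (5) is the same for $\boldsymbol\theta_1$, with nonnegative terms added to the divergence.

**Proposition 1.** *Fix an even $n\ge4$. Suppose that $h_k>0$ and $g_k(0)g_k(2)\ne g_k(1)^2$ for $k=1,2$. Then conditions (1)–(6) hold and the information matrices are nonsingular. As $\tau_2\to\infty$, both maximum likelihood estimators satisfy*
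$$\tau_2^{-1/2}(\hat\tau_2-\tau_2)\overset D\to N(0,\sigma_2^2),\qquad \sigma_2^2=\left[\frac{F_2(0)}{1-F_2(0)}\right]^2 .$$

*Proof.* We drop $k$. Conditions (1)–(4) are immediate. Suppose that the divergence tends to zero along a sequence of parameters, so that $\tilde\pi$ tends to its true value $\tilde\pi^*$.

On pairs of sites, $\tilde\pi^*$ takes one value within types and a different value across types. If a partition occurs infinitely often in the sequence, $\tilde\pi^*$ is constant on each of its two classes of pairs. These classes have different cardinalities, so the partition is the true one.

Given the partition, $g(r)/g(0)$ is the ratio of the values of $\tilde\pi$ at $(x_+,x_-)=(r,1)$ and $(0,1)$. Hence $h$ is a smooth function of $\tilde\pi$. This proves conditions (5) and (6), and shows that the Fisher information of $\tilde\pi$ is positive definite. By the identities in Section 4.5 of Félix-Medina (2015), his matrix $\Psi_1^{-1}$ and the Schur complements of the first entries of his matrices $\Sigma_k^{-1}$ dominate positive multiples of this information.

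Finally, put $q=h(0)=F_2(0)$. The likelihood for $U_2$ is the product of a factor in $\{h(r)/(1-q)\}_{r\ge1}$ and the likelihood of two independent lists with capture probability $1-q$. The information matrix of the latter has diagonal entries $(1-q^2)/q^2$ and $2/[q(1-q)]$, and off-diagonal entry $-2/q$. The first entry of its inverse is $q^2/(1-q)^2$. ∎

By the Cauchy–Schwarz inequality, the hypotheses hold for every mixed Poisson distribution with a nonconstant effect.

### 3.3 An estimator based on cycles of sites

Let $K_j^\pm$ count the sites of each type in $B_j$, and put
$$\Delta_j=K_j^+-K_j^-,\qquad Q_1=\sum_{j\in U_2}K_j,\qquad Q_2=\sum_{j\in U_2}K_j(K_j-1).$$
With known types we could estimate $\tau_2$ by $Q_1^2/(4\sum_{U_2}K_j^+K_j^-)$. Since
$$4\sum_{U_2}K_j^+K_j^-=Q_2-\sum_{U_2}(\Delta_j^2-K_j),\tag{1}$$
it is enough to estimate the last sum without knowing the types.

A *weight* is a pair $w=(w_1,w_2)$ of bounded functions on the nonnegative integers. For $j\in U_k$ and a pair $e$ of distinct sites, define
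$$Y_e(j)=w_k(K_j)\left[1\{e\subset B_j\}-\frac{K_j(K_j-1)}{n(n-1)}\right].$$
This vanishes for unobserved people. Let $\ell$ be the least odd integer not smaller than $\max\{3,\ln^2n\}$, and set
$$T(w)=\sum_{u_1,\dots,u_\ell}\ \sum_{j_1,\dots,j_\ell}\ \prod_{i=1}^{\ell}Y_{\{u_i,u_{i+1}\}}(j_i),\qquad \hat\lambda(w)=T(w)^{1/\ell}.$$
The sums run over distinct sites and distinct people, and $u_{\ell+1}=u_1$. With $w^\dagger=(w_1,w_2+1)$, the estimators are
$$\hat\tau_2^{(w)}=\frac{Q_1^2}{Q_2-n[\hat\lambda(w^\dagger)-\hat\lambda(w)]},\qquad \hat\tau^{(w)}=\frac NnM+\hat\tau_2^{(w)}.$$
Any value may be assigned when a denominator is not positive.

## 4 Asymptotic properties with many small sites

We first fix the framework. We then prove a lower bound for all estimators and a normal limit for $\hat\tau^{(w)}$, and show that their conditions meet. The section ends with estimation within a constant factor.

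### 4.1 Basic assumptions

**A.** $n\to\infty$ through even values, and $n/N\to f\in(0,1)$.

**B.** $\tau_k/n\to\kappa_k\in(0,\infty)$, $k=1,2$.

**C.** The nomination distributions may depend on $n$. They have bounded norms and converge pointwise to $F_1,F_2\in\mathcal F$. The balanced vectors $\mathbf s$ are arbitrary.

Thus the mean site size tends to $\bar M=f\kappa_1$, and $\tau_k/\tau\to\alpha_k=\kappa_k/(\kappa_1+\kappa_2)$.

List a person's nominations in uniformly random order, and let $\epsilon_1,\dots,\epsilon_D$ be their types. For $F\in\mathcal F$ put
$$p_r=\Pr(D=r),\qquad \rho_{r,j}=E(\epsilon_1\cdots\epsilon_{2j}\mid D=r),\qquad \phi_j(F)=\sum_r p_r\binom r{2j}\rho_{r,j}^2,$$
with $\rho_{r,j}=0$ where it is undefined. Define
$$\Phi_F(x)=\sum_{j\ge1}\phi_j(F)x^{2j},\qquad \Lambda(F)=2\phi_1(F),$$
$$I(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$

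We shall sometimes replace $\tau_k$ by a Poisson variable with mean $\tau_k$. Let $q_k$ be the probability that a person in $U_k$ is unobserved, and let $O_k$ be the number observed. The density of the fixed-size law of the data from $U_k$ with respect to the Poisson version is
$$\frac{\mathrm{Poi}(\tau_k-O_k;\tau_kq_k)}{\mathrm{Poi}(\tau_k;\tau_k)}\le Cq_k^{-1/2},\tag{2}$$
where $\mathrm{Poi}(\cdot\,;t)$ is the Poisson mass function with mean $t$. The bound follows from Stirling's formula. Throughout, $C$ denotes a constant independent of $n$.

### 4.2 A lower bound for any estimator

**Theorem 1.** *Assume A and B, and let $F_1,F_2\in\mathcal F$ satisfy the following conditions.*

**(i)** *The generating function of $F_2$ is analytic and has no zeros in a disc $|z|<R$ with $R>2$.*

**(ii)** *For some $\gamma<1$, $\ \kappa_1\Phi_{F_1}+\kappa_2\Phi_{F_2}\le\gamma I$ on $[0,1]$.*

*Then for every $\delta>0$ there are $\eta>0$, finitely many pairs $(\kappa^{(i)},F^{(i)})$ with $F^{(i)}\in\mathcal F$ and $|\kappa^{(i)}-\kappa_2|+\|F^{(i)}-F_2\|<\delta$, and integers $t_i\sim\kappa^{(i)}n$, such that for all large $n$ every estimator $\hat\tau_2$ satisfies*
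$$\min_{i,\mathbf s}P_{i,\mathbf s}\big(|\hat\tau_2/t_i-1|\le\eta\big)\le\delta .$$
*Here $P_{i,\mathbf s}$ is the law of the data when $U_2$ has size $t_i$ and nomination distribution $F^{(i)}$. The estimator may use the true $\tau_1$ and $F_1$. The same conclusion holds for estimators of $\tau$.*

The pairs do not depend on $n$, so every sequence of estimators is inconsistent at one of them. We need two lemmas. The first compares populations that have the same expected number of people with each positive number of nominations.

**Lemma 1.** *Let $\gamma<1$ and $q>0$. For $i=1,\dots,m$, let $t_i$ be a positive integer and let $F^{(i)}\in\mathcal F$ have generating function $G_i$. Suppose that $t_i(G_i^2-1)$ does not depend on $i$, that $G_i(0)^2\ge q$, and that*
$$\tau_1\Phi_{F_1}+t_i\Phi_{F^{(i)}}\le\gamma nI\quad\text{on }[0,1].$$
*Then any disjoint events $E_1,\dots,E_m$ satisfy $\min_{i,\mathbf s}P_{i,\mathbf s}(E_i)\le C_0m^{-1/2}$, where $C_0$ depends only on $\gamma$ and $q$.*

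*Proof.* We enlarge the data. Reveal the home site and the ordered nomination list of every covered person, and the ordered list of every named uncovered person. By (2), we may make the size of $U_2$ Poisson at the cost of a factor $Cq^{-1/2}$.

A list $(u_1,\dots,u_r)$ has probability $p_rn^{-r}\psi_{\mathbf s}$, where
$$\psi_{\mathbf s}=2^r\Pr(\epsilon_1=s_{u_1},\dots,\epsilon_r=s_{u_r}\mid D=r)=\sum_{\substack{\mathcal A\subset\{1,\dots,r\}\\|\mathcal A|\text{ even}}}\rho_{r,|\mathcal A|/2}\prod_{l\in\mathcal A}s_{u_l}.$$
The odd terms vanish because $D^+$ and $D^-$ are exchangeable. For balanced $\mathbf s,\mathbf s'$ with overlap $x=n^{-1}\sum s_us'_u$, averaging over all lists of length $r$ gives
$$n^{-r}\sum\psi_{\mathbf s}=1,\qquad n^{-r}\sum\psi_{\mathbf s}\psi_{\mathbf s'}=1+\sum_{j\ge1}\binom r{2j}\rho_{r,j}^2x^{2j}.$$

Let $P_0$ be the law obtained by replacing every $\psi_{\mathbf s}$ by 1. It does not depend on $i$, because the intensities $t_ip_r$, $r\ge1$, do not. The likelihood ratios $\mathcal L_{i,\mathbf s}$ with respect to $P_0$ satisfy
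$$E_0(\mathcal L_{i,\mathbf s}\mathcal L_{i,\mathbf s'})=[1+\Phi_{F_1}(x)]^{\tau_1}\exp[t_i\Phi_{F^{(i)}}(x)]\le e^{\gamma nI(x)}.$$

Draw $\mathbf s,\mathbf s'$ independently and uniformly. Their overlap equals $4z/n-1$ with probability $\binom{n/2}z^2/\binom n{n/2}$. By Stirling's formula this is at most $Cn^{-1/2}e^{-nI(x)}$ for $|x|\le1/2$, and at most $Cn^{1/2}e^{-nI(x)}$ for all $x$. Since $I(x)\ge x^2/2$, the average $\mathcal L_i$ of $\mathcal L_{i,\mathbf s}$ over $\mathbf s$ satisfies
$$E_0\mathcal L_i^2\le Cn^{-1/2}\sum_xe^{-(1-\gamma)nx^2/2}+Cn^{3/2}e^{-(1-\gamma)n/8}\le C(\gamma).$$
Some $i$ has $P_0(E_i)\le1/m$. For that $i$, the Cauchy–Schwarz inequality gives $E_0(\mathcal L_i1_{E_i})\le[C(\gamma)/m]^{1/2}$. ∎

The second lemma adds people who are never named, while preserving the independence of the two types.

**Lemma 2.** *Let $F\in\mathcal F$ satisfy (i). Arbitrarily close to $F$ there is $\tilde F\in\mathcal F$, with generating function $\tilde G$, such that*
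$$\tilde G_c=(1-c+c\tilde G^2)^{1/2}$$
*generates a distribution $\tilde F_c\in\mathcal F$ for all $c<1$ near 1, and $\|\tilde F_c-\tilde F\|\to0$ as $c\to1$.*

*Proof.* Take $R_1\in(2,R)$ and let $\omega(r)\propto R_1^{-r}(r+1)^{-2}$ be a probability distribution. Splitting the convolution at $r/2$ shows that $\omega*\omega\le C\omega$. The real power series with coefficients $O(\omega(r))$ therefore form a Banach algebra under the norm $C\sup_r|a_r|/\omega(r)$. This norm is stronger than $\|\cdot\|$.

By Cauchy's estimates, the generating function of $F$ and its reciprocal belong to the algebra. So $\tilde F=(1-\varepsilon)F+\varepsilon\omega$ has an invertible generating function for small $\varepsilon>0$. For $c$ near 1 the series
$$\tilde G_c=\sqrt c\,\tilde G\sum_{l\ge0}\binom{1/2}l\Big(\frac{1-c}c\Big)^l\tilde G^{-2l}$$
converges in the algebra and has square $1-c+c\tilde G^2$. It tends to $\tilde G$ as $c\to1$. Because $\tilde F\ge\varepsilon\omega$, all its coefficients are positive for $c$ near 1. Their sum has square 1, and so equals 1. ∎

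*Proof of Theorem 1.* Each $p_r\rho_{r,j}^2$ is continuous in $F$. The terms with index $r$ contribute at most $2^rp_r$ to $\sum_j\phi_j$, and $p=F*F$ is continuous in $\|\cdot\|$. Hence $\sum_j|\phi_j(F')-\phi_j(F_2)|\to0$ as $F'\to F_2$. Since $x^{2j}\le2I(x)$, condition (ii) holds with $\gamma'=(1+\gamma)/2$ on a neighborhood of $(\kappa_1,\kappa_2,F_2)$. We may also assume $F'(0)^2\ge q=F_2(0)^2/2$ there.

Choose $m$ with $C_0(\gamma',q)m^{-1/2}\le\delta$. Take $\tilde F$ from Lemma 2 close to $F_2$, and then a large integer $L\ge m$. For $i=1,\dots,m$ put
$$c_i=\frac L{L+i},\qquad F^{(i)}=\tilde F_{c_i},\qquad \kappa^{(i)}=\frac{\kappa_2}{c_i},\qquad t_i=(L+i)\Big\lfloor\frac{\kappa_2n}L\Big\rfloor .$$
Then $t_i(G_i^2-1)=L\lfloor\kappa_2n/L\rfloor(\tilde G^2-1)$, so Lemma 1 applies for large $n$. With $\eta=1/(5L)$, the events $\{|\hat\tau_2/t_i-1|\le\eta\}$ are disjoint. For a smaller $\eta$, so are the events $\{|\hat\tau/(\tau_1+t_i)-1|\le\eta\}$. ∎

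**Remark 1.** Suppose that $F_2$ is negative binomial and $\delta$ is small. The $F^{(i)}$ then satisfy the hypotheses of Proposition 1 for all large $n$. Indeed, they are positive, and $(n/2)^2[g(0)g(2)-g(1)^2]\to2F(0)F(2)-F(1)^2$, which is positive near $F_2$. Thus the failure occurs at regular parameter values with bounded $\sigma_2^2$.

### 4.3 Asymptotic normal distribution of the cycle estimator

For a function $g$ of $(k,D^+,D^-)$, write $\langle g\rangle=\sum_k\kappa_kE_{F_k}g$. With $H=D^+-D^-$ and weights evaluated at $D$, define
$$\lambda(w)=\langle w(H^2-D)\rangle,\qquad a(w,w')=\langle ww'D(D-1)\rangle,$$
$$\zeta(w,w')=\langle ww'[(D-2)H^2+D]\rangle .$$
Call $w$ *effective* if $\lambda(w)^2>a(w,w)$. For effective $w,w'$ put
$$\Gamma(w,w')=\frac{2\zeta(w,w')^2}{\lambda(w)\lambda(w')-a(w,w')}.$$

**Theorem 2.** *Assume A–C and $\kappa_1\Lambda(F_1)+\kappa_2\Lambda(F_2)>1$. Then there is a weight $w$ such that $w$ and $w^\dagger$ are both effective. For every such weight,*
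$$\tau_2^{-1/2}(\hat\tau_2^{(w)}-\tau_2)\overset D\to N(0,v^2),\qquad \tau^{-1/2}(\hat\tau^{(w)}-\tau)\overset D\to N\Big(0,\ \alpha_1\frac{1-f}f+\alpha_2v^2\Big).$$
*If $\mu$ and $\varsigma^2$ are the mean and variance of $F_2$, then*
$$v^2=\frac{\varsigma^4}{\mu^4}+\frac{\Gamma(w,w)-2\Gamma(w,w^\dagger)+\Gamma(w^\dagger,w^\dagger)}{16\kappa_2\mu^4}.$$

We first work with both population sizes Poisson. Mark each person by $B_j$ and by membership in $S_0$, $U_1-S_0$ or $U_2$. The marks form a Poisson process whose intensity $\nu$ has total mass $O(n)$. This intensity is invariant under the permutations of sites that preserve or interchange the types.

Given $D^\pm$, the counts $K^\pm$ differ from $D^\pm$ with probability $O(D^2/n)$, and $K\le D$. Hence $\nu(g)/n\to\langle g\rangle$ for polynomially bounded functions $g$ of $(k,K^+,K^-)$. Writing $s_e=s_us_{u'}$ for $e=\{u,u'\}$, we have three estimates:
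$$\nu(Y_e)=\frac{\lambda_n}n\Big(s_e+\frac1{n-1}\Big),\qquad \lambda_n\to\lambda(w);\tag{3}$$
$$\nu(|gY_{e_1}\cdots Y_{e_r}|)\le Cn^{1-|e_1\cup\dots\cup e_r|}\quad\text{for fixed }r\text{ and }g;\tag{4}$$
$$n\nu(Y_e^2)\to a_{s_e},\qquad (a_1+a_{-1})/2=a(w,w).\tag{5}$$

For (3), symmetry makes $\nu(Y_e)$ a function of $s_e$, and $\sum_eY_e=0$ determines its form. The constant follows by integrating
$$\sum_{u\ne u'}s_us_{u'}Y_{\{u,u'\}}=w\Big[\Delta^2-K+\frac{K(K-1)}{n-1}\Big],\tag{6}$$
whose left side has integral $\lambda_nn(n-2)/(n-1)$. For (4), use $|Y_e|\le C(1\{e\subset B\}+K^2/n^2)$ and the fact that, given $K^\pm$, any $l$ specified sites lie in $B$ with probability at most $(2K/n)^l$. For (5), the centering is negligible and $B$ contains $K(K-1)$ ordered pairs.

We use two standard facts about the multiple Wiener–Itô integrals $J(g_1,\dots,g_r)$ of a Poisson process (Last and Penrose, 2017, Ch. 12; Peccati and Taqqu, 2011, Ch. 7).

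- The sum of $\prod_ig_i(j_i)$ over distinct points equals $\sum_{\mathcal A}J(g_i:i\in\mathcal A)\prod_{i\notin\mathcal A}\nu(g_i)$, where $\mathcal A$ runs over all sets of indices.
- The expectation of a product of integrals is a sum over partitions of their arguments into blocks of size at least two, with no two arguments of one integral in the same block. Each block contributes the $\nu$-integral of the product of its members as a factor. The joint cumulant is the same sum over the partitions that connect all the integrals.

Consequently $T(w)=\sum_{r=0}^\ell T_r$, where $T_r$ collects the integrals of order $r$, and the $T_r$ are orthogonal. The product of the $s_e$ around a cycle is 1, so (3) gives
$$T_0=\lambda_n^\ell[1+O(\ell^2/n)].\tag{7}$$

**Lemma 3.** *Let $y\ge1$. Suppose that $L_n\ge|\lambda_n|$ and $L_n\to L$, with $L^2>y\,a(w,w)$. Then*
$$\sum_{r=0}^\ell y^rET_r^2\le L_n^{2\ell}[1+O(\ell^2/n)].$$

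*Proof.* The left side is a sum over two cycles and over partial matchings of their edges. A matched pair contributes $y\nu(Y_eY_{e'})$. An unmatched edge contributes at most $L_n/(n-1)$ in absolute value. Dropping the requirement that different edges have different partners, we obtain the bound
$$L_n^{2\ell}[1+O(1/n)]\;E\prod_{e\in\mathcal C}\Big(1+\frac{yn^2}{L_n^2}\sum_{e'\in\mathcal C'}|\nu(Y_eY_{e'})|\Big),\tag{8}$$
where $\mathcal C,\mathcal C'$ are independent uniform $\ell$-cycles on the sites.

Choose $z_{\pm1}>ya_{\pm1}/L^2$ with average $\bar z<1$. By (4) and (5), for large $n$ the factor belonging to $e$ is at most

- $1+C\ell/n$, if $e$ has no vertex on $\mathcal C'$;
- $C$, if $e$ touches $\mathcal C'$ but is not one of its edges;
- $nz_{s_e}$, if $e$ is an edge of $\mathcal C'$.

Suppose first that the cycles differ. Their intersection is a family of vertex-disjoint paths, some of which may be single vertices. Each path accounts for at most two edges of the second kind. A specified family of $p$ paths with $l$ vertices in total lies in a uniform cycle with probability at most $(2\ell)^p(n-\ell)^{-l}$. Moreover, balance gives
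$$\sum_{u_0,\dots,u_r}\prod_{i=1}^rz_{s_{u_{i-1}}s_{u_i}}=n^{r+1}\bar z^{\,r}.$$
Summing over all families, this part of the expectation in (8) is at most
$$\exp\Big[\frac{C\ell^2}n+\sum_{r\ge0}\frac{4C^2\ell^2n^{2r+1}\bar z^{\,r}}{(n-\ell)^{2r+2}}\Big]=1+O(\ell^2/n).$$

Given $\mathcal C$, the cycles coincide with probability at most $2\ell(n-\ell)^{-\ell}$. The matrix $(z_{s_us_{u'}})$ has rank at most two and spectral radius $n\bar z$, so its $\ell$-th power has trace at most $2(n\bar z)^\ell$. This case therefore contributes $O(\ell\bar z^{\,\ell})=o(1/n)$. ∎

Taking $y=1$ and applying Markov's inequality, we get for every weight
$$|\hat\lambda(w)|\le\max\{|\lambda(w)|,\ a(w,w)^{1/2}\}+o_p(1).\tag{9}$$
For an effective weight we can take $L_n=|\lambda_n|$ and some $y>1$. Subtracting $T_0^2$ then gives
$$\sum_{r\ge1}y^rET_r^2=O(\lambda_n^{2\ell}\ell^2/n),\qquad\text{and so}\qquad \hat\lambda(w)=\lambda_n+O_p(n^{-1/2}).\tag{10}$$
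By (2), both statements about $\hat\lambda(w)$ also hold for fixed population sizes.

*Proof of Theorem 2.* Put $\Sigma=\kappa_1\Lambda(F_1)+\kappa_2\Lambda(F_2)$. Since $E(H^2-D\mid D=r)=r(r-1)\rho_{r,1}$, the weight $w^0_k(r)=\rho_{r,1}(F_k)$ has $\lambda(w^0)=a(w^0,w^0)=\Sigma$. For both $tw^0$ and $(tw^0)^\dagger$,
$$\lambda^2-a=t^2(\Sigma^2-\Sigma)+O(t).$$
Both weights are therefore effective for large $t$.

*Counting terms.* Consider a moment of a fixed number of integrals of fixed orders in the $Y_e$, summed over site labels with bounded coefficients. Group its terms by the partition into blocks and by the pattern of equal labels. Form the bipartite graph that joins each block to the distinct sites occurring in it. By (4), the group contributes
$$O\big(n^{\#\text{vertices}-\#\text{edges}}\big).\tag{11}$$
The exponent is at most the number of components of the graph, with equality only for a forest.

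*Reduction to paths.* Fix $r\ge1$ and an effective $w$, and write $\lambda=\lambda(w)$. Define
$$W_r(w)=\sum_{u_0,\dots,u_r\text{ distinct}}s_{u_0}s_{u_r}\,J\big(Y_{\{u_0,u_1\}},\dots,Y_{\{u_{r-1},u_r\}}\big).$$
Split $T_r$ according to the set $\mathcal A$ of edge positions that enter the integral. Suppose that $\mathcal A$ consists of $p$ runs. Summing over the sites outside these runs gives, by (3), the coefficient
$$\lambda_n^{\ell-r}n^{-p}\prod_{e\in\mathcal A}s_e\,[1+O(\ell^2/n)],$$
uniformly in the remaining labels.

In the second moment of this part, every block contains an edge from the first copy. The graph in (11) thus has at most $p$ components, and the part has $L^2$ norm $O(|\lambda_n|^\ell n^{-p/2})$. There are $O(\ell^p)$ sets with $p$ runs, and exactly $\ell$ with one run. It follows that
$$\frac{\sqrt n}{\ell}\frac{T_r}{\lambda_n^\ell}=\lambda^{-r}\frac{W_r(w)}{\sqrt n}+o_p(1).\tag{12}$$

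By (6), $n\lambda_n+W_1=\sum_jw(j)(\Delta_j^2-K_j)+O_p(1)$, where $w(j)$ is the weight of person $j$. Put
$$\Xi_n(w)=n^{-1/2}\Big[n\hat\lambda(w)-\sum_jw(j)(\Delta_j^2-K_j)\Big].$$
Expand the $\ell$-th root and use (7), (10) and (12). For each fixed $m$ we obtain
$$\Xi_n(w)=\sum_{r=2}^m\lambda^{1-r}\frac{W_r(w)}{\sqrt n}+Z_{n,m}+o_p(1),\qquad EZ_{n,m}^2\le Cy^{-m},\tag{13}$$
where $C$ does not depend on $m$.

*Covariances.* Integrals of different orders are uncorrelated. In $E[W_r(w)W_r(w')]$ with $r\ge2$, only trees contribute at order $n$. Each of the two paths, with its end sites removed, gives a simple path through all the blocks of the tree. Such a path is unique up to reversal, so the interior sites agree in one of two orientations.

Each of the $r-2$ interior blocks contributes $a(w,w')+o(1)$ after summing over one of its sites. An end block attached at site $u$, summed over its outer sites, contributes
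$$\nu\big[ww'1\{u\in B\}(\Delta-s_u)^2\big]+o(1)=\zeta(w,w')+o(1).$$
Here we used symmetry and $\sum_{u\in B}(\Delta-s_u)^2=(K-2)\Delta^2+K$. Therefore
$$n^{-1}E[W_r(w)W_r(w')]\to2\zeta(w,w')^2a(w,w')^{r-2}.$$
Multiplying by $[\lambda(w)\lambda(w')]^{1-r}$ and summing over $r\ge2$ gives $\Gamma(w,w')$. The series converges because $a(w,w')^2\le a(w,w)a(w',w')$.

*Normality.* Let $\mathbf X_n$ be the vector $(O_1,O_2,M,Q_1,\sum_{U_2}K^+K^-)$, centered and divided by $\sqrt n$. Its coordinates are first-order integrals, and its covariance matrix converges.

In a joint cumulant of the $W_r$ and the coordinates of $\sqrt n\,\mathbf X_n$, the graph in (11) is connected. The cumulant is thus $O(n)$. After normalization, all cumulants of order three or more tend to zero. Together with (13), this shows that $(\Xi_n(w),\Xi_n(w^\dagger))$ is asymptotically centered normal with covariance $\Gamma$, and asymptotically independent of $\mathbf X_n$.

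*Return to fixed sizes.* The product of the two densities (2) is bounded. By the Poisson local limit theorem, it equals a fixed continuous function of $\mathbf X_n$ plus $o_p(1)$. Hence the limit law of the $\Xi_n$, and their asymptotic independence from $\mathbf X_n$, are unchanged for fixed sizes.

By (1), the denominator of $\hat\tau_2^{(w)}$ equals $4\sum_{U_2}K^+K^--\sqrt n\,[\Xi_n(w^\dagger)-\Xi_n(w)]$. For an uncovered person, $K^+$ and $K^-$ are independent with mean $\mu_n\to\mu$. The delta method gives
$$\frac{\hat\tau_2^{(w)}-\tau_2}{\sqrt{\tau_2}}=-\frac1{\sqrt{\tau_2}}\sum_{j\in U_2}\Big(\frac{K_j^+}{\mu_n}-1\Big)\Big(\frac{K_j^-}{\mu_n}-1\Big)+\frac{\Xi_n(w^\dagger)-\Xi_n(w)}{4\mu^2\sqrt{\kappa_2}}+o_p(1).$$
The first term is linear in $\mathbf X_n$ and tends to $N(0,\varsigma^4/\mu^4)$ by Lyapunov's theorem. This proves the first limit. The second follows because $M$ is binomial with parameters $\tau_1$ and $n/N$, and is independent of the uncovered people. ∎

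### 4.4 The critical site size

**Theorem 3.** *Assume A–C. For $k=1,2$, let $F_k$ be either $\mathrm{NB}(\beta_k,b_k)$ with $b_k\le\sqrt2/3$, or Poisson. Put $\Lambda_k=2\beta_kb_k^2/(2\beta_k+1)$ in the first case and $\Lambda_k=0$ in the second, and let*
$$M^*=\frac{f\alpha_1}{\alpha_1\Lambda_1+\alpha_2\Lambda_2}\in(0,\infty].$$
*If $\bar M<M^*$, the conclusion of Theorem 1 holds. If $\bar M>M^*$, the conclusion of Theorem 2 holds.*

*Proof.* For a Poisson distribution the $\epsilon_i$ are independent fair signs, so $\Phi_F=0$.

For gamma effects, the sum $V_1+V_{-1}$ is independent of $Z=(V_1-V_{-1})/(V_1+V_{-1})$, and $Z^2$ has the $\mathrm{Beta}(1/2,\beta)$ distribution. Given $D$ and $Z$, the $\epsilon_i$ are independent with mean $Z$. With $(\cdot)_j$ denoting rising factorials,
$$\rho_{r,j}=\frac{(1/2)_j}{(\beta+1/2)_j},\qquad E\binom D{2j}=\frac{(2\beta)_{2j}}{(2j)!}b^{2j},\qquad \phi_j=\frac{(\beta)_j(1/2)_j}{j!\,(\beta+1/2)_j}b^{2j}.$$
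Hence $\Lambda(F_k)=\Lambda_k$. When $b^2\le2/9$,
$$\frac{\phi_{j+1}}{\phi_j}\le\frac{2j+1}{2j+2}\,b^2\le\frac{2j(2j-1)}{(2j+2)(2j+1)}.$$
The last expression is the ratio of successive coefficients of $I$, so $\Phi_{F_k}\le\Lambda_kI$.

Condition (i) holds with $R=1+1/b_2$, or with any $R$ in the Poisson case. Finally, $\kappa_1\Lambda_1+\kappa_2\Lambda_2=\bar M/M^*$. ∎

For example, take $f=0.2$, $\alpha_1=0.8$ and $F_1=F_2=\mathrm{NB}(4,0.1)$. About 53% of the uncovered people are named, and Proposition 1 gives $\sigma_2^2\approx4.6$ for every fixed $n$. Nevertheless, the critical size is $M^*=18$ people per site.

If $F_1$ is Poisson instead, then $M^*=90$. The law of an estimator that uses only the data from $U_2$ does not depend on $F_1$. In the original example, such estimators therefore fail below 90, although the full data suffice above 18.

### 4.5 Estimation within a constant factor

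Let $d=\kappa_2E_{F_2}[D(D-1)]$, the limit in probability of $Q_2/n$. It is the limiting mean number of connections from a site to other sites through shared uncovered nominees. For the weight $\mathbf 1=(0,1)$ define
$$\bar\tau_2=\frac{Q_1^2}{Q_2-n\max\{\hat\lambda(\mathbf 1),\ (Q_2/n)^{1/2}\}}.$$

**Theorem 4.** *Assume A–C.*

**(a)** *If $d>1$, then for all $F_1,F_2\in\mathcal F$,*
$$\frac{\bar\tau_2}{\tau_2}\overset P\to\max\Big\{1,\frac{4\kappa_2\mu^2}{d-\sqrt d}\Big\}\le\frac{2\sqrt d}{\sqrt d-1}.$$

**(b)** *Let $F_1$ be Poisson and $F_2=\mathrm{NB}(1,b)$, with $b^2\le1/10$ and $d=6\kappa_2b^2<1$. For any $\xi>1$ and $\delta>0$ there are finitely many pairs $(\kappa^{(i)},F^{(i)})$, including $(\kappa_2,F_2)$, and integers $t_i\sim\kappa^{(i)}n$ with the following properties. Every $F^{(i)}\in\mathcal F$ is mixed Poisson, all the pairs have the same $d$, and for large $n$ every estimator satisfies*
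$$\min_{i,\mathbf s}P_{i,\mathbf s}\big(1/\xi\le\hat\tau_2/t_i\le\xi\big)\le\delta .$$

*Proof.* (a) We have $a(\mathbf 1,\mathbf 1)=d$ and $\lambda(\mathbf 1)=d-4\kappa_2\mu^2$. Use (10) if $\mathbf 1$ is effective and (9) otherwise. In both cases the maximum in the definition of $\bar\tau_2$ tends to $\max\{\lambda(\mathbf 1),\sqrt d\}$. Since $Q_1/n\to2\kappa_2\mu$ in probability, the limit follows. The inequality follows from $D(D-1)\ge2D^+D^-$.

(b) For $0<c<1$ put $\chi_c(t)=[1-c+c(1+bt)^{-2}]^{1/2}$ and $\omega^2=c/(1-c)$. Then
$$-(\ln\chi_c)'(t)=\frac b{1+bt}-\frac{b(1+bt)}{(1+bt)^2+\omega^2}=b\int_0^\infty e^{-(1+bt)x}(1-\cos\omega x)\,dx .$$
This function is completely monotone and $\chi_c(0)=1$. So $\chi_c$ is the Laplace transform of a probability distribution (Feller, 1971, Sec. XIII.7). If $G$ generates $F_2$, it follows that
$$G_c(z)=\chi_c(1-z)=[1-c+cG(z)^2]^{1/2}$$
generates a mixed Poisson distribution. It belongs to $\mathcal F$, and $G_c(0)\ge G(0)$.

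Take an integer $L>\xi^2$. For $i=1,\dots,m$, let $F^{(i)}$ correspond to $c=L^{1-i}$, and put $\kappa^{(i)}=L^{i-1}\kappa_2$ and $t_i=L^{i-1}\tau_2$. Then $t_i(G_i^2-1)=\tau_2(G^2-1)$. Using $|\rho_{r,j}|\le1$,
$$t_i\phi_j(F^{(i)})\le\tau_2E_{F_2}\binom D{2j}=\tau_2(2j+1)b^{2j}\le\frac{6\tau_2b^2}{2j(2j-1)}.$$
The last inequality holds because $(2j+1)2j(2j-1)b^{2j-2}$ equals 6 at $j=1$ and has successive ratios at most $10b^2$.

Thus $t_i\Phi_{F^{(i)}}\le[d+o(1)]nI$, while $\Phi_{F_1}=0$. The events in the statement are disjoint. Lemma 1, with $m$ large, completes the proof. ∎

Every $d\in(0,1)$ occurs in (b). Hence $d=1$ is the exact threshold for guaranteeing a constant factor over the whole model. For the distributions in (b) we have $d=9\bar M/M^*$, which gives three regimes.

| Mean site size | Estimation of $\tau_2$ |
|---|---|
| $\bar M<M^*/9$ | No constant factor can be guaranteed among populations with this $d$. |
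| $M^*/9<\bar M<M^*$ | A constant factor can be guaranteed, but consistency on a neighborhood cannot. |
| $\bar M>M^*$ | An estimator is asymptotically normal at the square-root rate. |

## 5 Selection of the weights

The set of effective weights depends on unknown parameters, but a weight can be chosen from the data without changing the rate.

Enumerate the finitely supported, integer-valued weights as $w^1,w^2,\dots$, and put $\hat a(w)=n^{-1}\sum_jw(j)^2K_j(K_j-1)$. Select the first $i\le n$ such that
$$\hat\lambda(w)^2>\hat a(w)+1\quad\text{for both }w=w^i\text{ and }w=(w^i)^\dagger .$$
If there is none, select $i=1$.

**Proposition 2.** *Under the assumptions of Theorem 2, the resulting estimators of $\tau_2$ and $\tau$ have errors $O_p(\tau^{1/2})$.*

*Proof.* Approximate $w^0$ by a finitely supported rational weight that is still effective, and multiply it by a large common denominator. This gives an index $i_0$ at which both weights have $\lambda^2-a>2$. Since $\hat a(w)\to a(w,w)$ in probability, (10) shows that $i_0$ passes the test with probability tending to one.

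By (9), a fixed weight that is not effective passes with probability tending to zero. With probability tending to one, the selected index therefore lies in a finite set of indices to which Theorem 2 applies. ∎

## 6 Conclusions

The assumption in Félix-Medina (2015) that the sites grow cannot be removed for general link models. A model can satisfy all his conditions for every $n$, with a constant value of $\sigma_2^2$, and still admit no consistent estimator when the sites stay small. In our example, the separate treatment of covered and uncovered people also has a cost: the links of covered people can decide whether $\tau_2$ is estimable.

The lower bounds need both unrecorded types and an unknown nomination distribution. With recorded types, the two-list estimator applies at any site size. If $F_2$ is known to be negative binomial, the distribution of the positive counts already determines $F_2(0)$. This suggests recording any feature of the sites on which an independence assumption rests.

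The critical size is proved exact for the distributions in Theorem 3. For others, Theorems 1 and 2 may leave a gap; in community detection, Gu and Polyanskiy (2023) showed that the Kesten–Stigum threshold need not be exact for large hyperedges. We have not treated the boundary cases $\bar M=M^*$ and $d=1$, nor unequal numbers of sites of the two types. The cycle estimator serves to show that the lower bound is sharp, and we do not claim that it has minimum variance or is fast to compute.
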